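# MONOTONE APPROXIMATION WITHOUT COMPACTNESS: LOWER BOUNDS AND SADDLE POINTS

Claude

*Autonomous unpublished manuscript*

*Abstract.* Let $C$ be a separable closed convex subset of a Banach space that is not boundedly weakly compact. We show that, for every map from the proper lsc convex functions on $C$ into a metric space, the supremum of the jumps along monotone sequences is at least $1/8$ of the diameter of the range. For order-preserving real maps the best constant is $1/2$. In any topology that makes monotone sequences converge to their epigraphical limits, all nonempty open sets meet pairwise. These results extend to the weak topology of a norming subspace and to separable nonnormable Fréchet spaces. For a separable decision space, we then determine which norming subspaces allow a topology compatible with both monotone approximation and the convergence of bounded nets of saddle points.

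*Mathematics Subject Classification.* 49J45, 46B10, 54B20, 90C25.

*Key words and phrases.* Slice topology, monotone approximation, saddle points, preduals, Baire category.

**• Introduction.** There are two basic ways to simplify a convex optimization problem. One can confine the variable to a growing family of subsets, as in a Galerkin method, or impose a growing part of the constraints, as in a cutting plane method. For the perturbation function $F$ on $X\times Y$, the first gives a decreasing sequence of approximations and the second an increasing one. It is natural to ask for one topology in which both sequences converge and under which the saddle points of the Lagrangians pass to the limit. In reflexive spaces Mosco convergence [9] does this; see Attouch and Wets [1] and Azé, Attouch and Wets [2].

Bagh [3] proposed the slice topology for the same purpose in nonreflexive spaces. His applications to internal approximation and to convex programming need the slice convergence of both kinds of monotone sequences, which he asserts in Propositions 2.1 and 2.2. The assertion about increasing sequences is incorrect, as an example in Section 3 shows. One might still hope to save the program by changing the topology, by using the predual that Bagh assumes for $X$, or by settling for stability up to a small error. This paper determines how far these remedies can go.

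The closest earlier results are those of Floyd and Klee [7] and of Beer and Borwein [5], recalled below. They characterize reflexivity by the Hausdorff property of the order topology on closed subspaces and of the Mosco topology, respectively. The absence of a suitable Hausdorff topology on all the closed convex functions of a nonreflexive space is thus, in substance, due to Floyd and Klee. A failure of separation, however, leaves room for useful quantities that are stable, or nearly stable, under monotone approximation.

Our main result, Theorem 1.3, rules these out. On a separable convex set without the appropriate compactness, *every* quantity attached to a problem has jumps comparable to its whole range. No continuity or measurability is assumed, and the constant does not depend on how close the set is to being compact. The proof is a category argument on finite configurations of points. It also applies to separable nonnormable Fréchet spaces, including reflexive ones.

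In Section 2 we obtain a topological counterpart and a characterization of separable dual spaces. In Section 3 we show that, for separable $X$, saddle point approximation forces a predual on $X$, even for Lipschitz problems. The Hausdorff axiom then forces $Y$ to be reflexive.

**• Preliminaries.** All spaces are real. A closed subspace $N$ of the dual of a Banach space $X$ is *norming* if
$$\|x\|=\sup\{\psi(x):\psi\in N,\ \|\psi\|\le1\}\quad\text{for all }x\in X.$$
We write $\sigma$ for $\sigma(X,N)$ and for its product with the topology of $\mathbb R$. Closed balls are $\sigma$-closed, and $X$ embeds isometrically in $N^*$. We write $X=N^*$ if this embedding is onto, that is, if the unit ball is $\sigma$-compact. For $N=X^*$ this means that $X$ is reflexive. A set is *boundedly compact* if its intersections with closed balls are $\sigma$-compact. Products carry the maximum norm.

For a nonempty $\sigma$-closed convex set $C$, let $\mathcal E(C)$ be the class of proper convex $\sigma$-lsc functions with domain in $C$. The symbol $\mathcal F$ stands either for $\mathcal E(C)$ or for its subclass of indicator functions, so statements about $\mathcal F$ also cover sets. For members of a given class we write

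- $f_n\uparrow f$ if the epigraphs decrease and $\operatorname{epi}f=\bigcap_n\operatorname{epi}f_n$;
- $f_n\downarrow f$ if the epigraphs increase and $\operatorname{epi}f=\operatorname{cl}\bigcup_n\operatorname{epi}f_n$.

Unless $\sigma$ is mentioned, topological terms refer to the original topology of $X$. The closure in the second line is essential: it is what Galerkin approximation requires, and without it pointwise convergence would cover both cases. A topology on a class is *monotone* if $f_n\to f$ in both cases. The *jump* of a map $\varphi$ from $\mathcal F$ into a metric space is
$$J(\varphi)=\sup\Big\{\limsup_n d\big(\varphi(f_n),\varphi(f)\big): f_n\uparrow f\ \text{ or }\ f_n\downarrow f\Big\}.$$

Our negative results in Sections 1 and 2 hold under either of the following hypotheses.

**(B)** $X$ is a Banach space, $N$ is norming, and $C$ is a separable $\sigma$-closed convex set that is not boundedly compact.

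**(F)** $X$ is a separable nonnormable Fréchet space, $\sigma$ is its weak topology, and $C=X$.

In case (F) the classes and the monotone limits are defined in the same way.

Let $\Lambda=\{0\}\times[0,\infty)$. For a compact interval $I$ put $\Omega=C\times I$; for indicator functions we always take $I=\{0\}$. Under (B) or (F), $\Omega$ is a Polish space. For nonempty $A\subset\Omega$, let $[A]$ be the function with epigraph $\operatorname{cl}(\operatorname{conv}A+\Lambda)$. Since $I$ is compact, this epigraph equals $\operatorname{cl}\operatorname{conv}A+\Lambda$, and it is $\sigma$-closed whenever $\operatorname{cl}\operatorname{conv}A$ is. In particular $[A]\in\mathcal F$ if $A$ is relatively compact or $A=\Omega$. By separability,
$$\text{each } f\in\mathcal F \text{ satisfies } [S_n]\downarrow f \text{ for some finite sets } S_n. \tag{0.1}$$
Here the interval may depend on $n$.

We quote the next two theorems for comparison only.

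**Theorem 0.1.** [7] *A normed space is reflexive if and only if the lattice of its closed subspaces is Hausdorff in the order topology.*

**Theorem 0.2.** [5] *For a Banach space, reflexivity is equivalent to the Hausdorff property of the Mosco topology. It is also equivalent to the closedness of the graph of $\operatorname{argmin}$ for that topology.*

We will use the following part of the Kuratowski–Ulam theorem.

**Theorem 0.3.** [8, Theorem 8.41] *If $P$ and $Q$ are Polish and $M\subset P\times Q$ is meager, then the section $\{q:(p,q)\in M\}$ is meager for all $p$ outside a meager set.*

**1. Discontinuity results.** We need two lemmas. The first finds, near any finite configuration, open sets of configurations that disappear in a monotone limit. Its starting point in case (B) is Šmulian's idea of nested convex sets with empty intersection (see [7]).

A *tuple* is an element of some $\Omega^m$, $m\ge1$. Inside square brackets a tuple stands for the set of its entries.

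**Lemma 1.1.** *Assume (B) or (F). Every nonempty open set $O\subset\Omega^m$ contains nonempty open sets $O_1,O_2,\dots$ with the following property. For any choice of $T_n\in O_n$ and any nonempty finite $S\subset\Omega$, the functions $f_k=[S\cup T_k\cup T_{k+1}\cup\cdots]$ belong to $\mathcal F$, and*
$$f_k\uparrow[S]\quad(k\to\infty),\qquad [S\cup T_k\cup\dots\cup T_l]\downarrow f_k\quad(l\to\infty). \tag{1.1}$$

*Proof.* The second limit follows from the definitions. Fix $((p_i,h_i))_{i\le m}\in O$. We first treat (B), in three steps.

*Step 1: Choice of the sets $O_n$.* Let $D$ be an intersection of $C$ with a closed ball that is not $\sigma$-compact. Its weak\* closure in $N^*$ contains a point $u\notin X$. The closed convex weak\* neighborhoods of $u$ meet $D$ in nonempty $\sigma$-closed convex sets with empty intersection. Since $D$ is Lindelöf, we can extract a decreasing sequence $D_n$ of such sets with $\bigcap_nD_n=\emptyset$.

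Pick $u_n\in D_n$. For a small $\varepsilon\in(0,1)$, all the tuples
$$\big(((1-\varepsilon)p_i+\varepsilon u_n,\ h_i)\big)_{i\le m},\qquad n\ge1,$$
lie in $O$. Let $O_n$ consist of the points of $O$ at distance less than $1/n$ from the $n$th of them.

Choose $T_n\in O_n$, and let $Z_k$ be the $\sigma$-closed convex hull of $\bigcup_{n\ge k}T_n$. We claim that
$$\bigcap_k Z_k=\emptyset. \tag{1.2}$$
Given $x\in X$, the compact convex set $L=\varepsilon^{-1}\big(x-(1-\varepsilon)\operatorname{conv}\{p_i\}\big)$ misses some $D_n$. Hence there are $\psi\in N$ and $\gamma>0$ with $\sup_{D_n}\psi\le\min_L\psi-\gamma$. It follows that
$$\psi\big((1-\varepsilon)p_i+\varepsilon u_j\big)\le\psi(x)-\varepsilon\gamma\qquad(i\le m,\ j\ge n).$$
For large $k$, therefore, no point of $Z_k$ has first component $x$. This proves (1.2).

*Step 2: The function $f_k$ is $\sigma$-lsc.* List the entries of $S,T_k,T_{k+1},\dots$ as $w_1,w_2,\dots$. Let $W_j$ be the $\sigma$-closed convex hull of $\{w_i:i\ge j\}$. These sets are bounded, and their intersection is empty by (1.2).

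Any $z\in W_1$ is the $\sigma$-limit of a net of finite convex combinations of the $w_i$. Passing to a subnet, we may assume that the coefficient of each $w_i$ converges to some $t_i$. Put $\rho_j=1-\sum_{i<j}t_i$. Taking limits in the remaining part of the sum gives
$$z=\sum_{i<j}t_iw_i+\rho_jy_j\quad\text{with }y_j\in W_j.$$
When $\rho_j=0$, this follows from the boundedness of the $w_i$.

If $\lim\rho_j>0$, then $y_j$ converges in norm to a point of $\bigcap_jW_j$, which is impossible. Thus $\sum t_i=1$ and $z=\sum t_iw_i$. So $W_1$ is the norm closed convex hull of the $w_i$, and $f_k\in\mathcal F$.

*Step 3: $f_k\uparrow[S]$.* Let $z\in\bigcap_k\operatorname{epi}f_k$. By Step 2,
$$z=(1-s_k)a_k+s_ky_k+r_k,$$
with $s_k\in[0,1]$, $a_k\in\operatorname{conv}S$, $y_k\in Z_k$ and $r_k\in\Lambda$. Along a subsequence, $s_k$, $a_k$ and $r_k$ converge. If $\lim s_k>0$, then $y_k$ converges too, contrary to (1.2). Hence $s_ky_k\to0$ and $z\in\operatorname{epi}[S]$. The reverse inclusion is clear.

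Now assume (F). Choose a continuous seminorm $|\cdot|_1$ such that $((x_i,h_i))_i\in O$ whenever $|x_i-p_i|_1<1$ for all $i$. No neighborhood of $0$ is bounded, so none is weakly bounded. We can therefore choose seminorms $|\cdot|_1\le|\cdot|_2\le\cdots$ that generate the topology, and linear functionals $\psi_j$, such that $|\psi_j|\le|\cdot|_{j+1}$ and $\psi_j$ is unbounded on $\{|x|_j\le1\}$. The sets
$$E_n=\{x:\psi_j(x)>n(1+|x|_j)\ \text{ for } j=1,\dots,n\}$$
are open, convex and decreasing.

Each $E_n$ meets $\{|x-p_i|_1<1\}$. To see this, start from $p_i$ and, for $j=1,\dots,n$ in turn, add a vector $v$ with $|v|_j$ small and $\psi_j(v)$ large. This secures the $j$th inequality. It preserves the earlier strict inequalities, which involve only $|\cdot|_j$-continuous functions. Thus $O_n=O\cap(E_n\times I)^m$ is open and nonempty.

Here $f_k\in\mathcal F$ because closed convex sets are weakly closed. A point $z\in\bigcap_k\operatorname{epi}f_k$ is the limit of a sequence
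$$(1-s_k)a_k+s_k(x_k,\eta_k)+r_k,$$
with $s_k,a_k,r_k$ as before and $(x_k,\eta_k)\in E_k\times I$. The sequence $s_kx_k$ is bounded, and
$$k\,s_k(1+|x_k|_j)\le\psi_j(s_kx_k)\qquad(k\ge j).$$
Hence $s_k\to0$ and $s_kx_k\to0$, so that $z\in\operatorname{epi}[S]$. $\square$

Lemma 1.1 lets us add points anywhere at the cost of two jumps. Repeating it until the points are dense would cost infinitely many jumps. The next lemma avoids this accumulation. Concatenation of tuples is denoted by juxtaposition.

**Lemma 1.2.** *Let $\Omega$ be a nonempty Polish space and $\mathcal A$ a family of tuples. Suppose that, for every $m$, each nonempty open $O\subset\Omega^m$ contains nonempty open sets $O_n$ such that any choice of $T_n\in O_n$ gives*
$$T_kT_{k+1}\cdots T_l\in\mathcal A\quad\text{for some }k<l.$$
*Then some dense sequence in $\Omega$ has infinitely many initial segments in $\mathcal A$.*

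*Proof.* Call a family $\mathcal M$ of tuples meager if it is meager in each $\Omega^m$. Put
$$\mathcal M_T=\{G:TG\in\mathcal M\},\qquad \mathcal M^+=\mathcal M\cup\{T:\mathcal M_T\text{ is not meager}\}.$$
Note that $(\mathcal M^+)_T=(\mathcal M_T)^+$. For a meager family $\mathcal M$, Theorem 0.3 therefore gives:
$$\mathcal M^+\text{ is meager, and }(\mathcal M^+)_T\text{ is meager whenever }T\notin\mathcal M^+. \tag{1.3}$$

*Step 1: The family $\mathcal B=\{T:\mathcal A_T\text{ is meager}\}$ is meager.* Suppose that it is nonmeager in $\Omega^m$. By second countability, there is a nonempty open $O\subset\Omega^m$ such that $\mathcal B$ is nonmeager in every nonempty open subset of $O$. Take the corresponding sets $O_n$. We choose $T_n\in\mathcal B\cap O_n$ recursively so that
$$T_{k+1}\cdots T_n\notin(\mathcal A_{T_k})^+\quad\text{for all }k<n.$$
This is possible: each $\mathcal A_{T_k}$ is meager, so by (1.3) and the preceding choices only a meager set of tuples $T_n$ is excluded. But then no $T_k\cdots T_l$ with $k<l$ belongs to $\mathcal A$, contrary to the hypothesis.

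*Step 2: Construction of the sequence.* Let $V_1,V_2,\dots$ be a base of nonempty open sets of $\Omega$. Suppose that at stage $j$ we have an initial segment $T$ that is empty or lies outside $\mathcal B^+$. By (1.3) and Baire's theorem, there is $z\in V_j$ with $Tz\notin\mathcal B^+$. Then $\mathcal A_{Tz}$ is not meager, whereas $(\mathcal B^+)_{Tz}$ is meager. So there is a tuple $G$ with $TzG\in\mathcal A\setminus\mathcal B^+$, and we continue from $TzG$. $\square$

**Theorem 1.3.** *Assume (B) or (F).*

(i) *Every map $\varphi$ from $\mathcal F$ into a metric space satisfies*
$$J(\varphi)\ge\tfrac18\operatorname{diam}\varphi(\mathcal F).$$

(ii) *Every order-preserving map $\varphi:\mathcal F\to\mathbb R$ satisfies*
$$J(\varphi)\ge\tfrac12\operatorname{diam}\varphi(\mathcal F),$$
*and the constant $1/2$ is the best possible for every such $\mathcal F$.*

*Proof.* We may assume that $J(\varphi)$ is finite. Fix $\eta>J(\varphi)$ and $f,g\in\mathcal F$.

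(i) By (0.1), there are finite sets $S,S'$ with
$$d(\varphi(f),\varphi[S])<\eta,\qquad d(\varphi(g),\varphi[S'])<\eta.$$
Choose $I$ so that $S\cup S'\subset\Omega$, and let
$$\mathcal A=\{T:d(\varphi[S\cup T],\varphi[S])<2\eta\}.$$
Taking first $k$ and then $l$ large in (1.1), we see that $\mathcal A$ satisfies the hypothesis of Lemma 1.2. Let $(z_j)$ be the resulting dense sequence. Then
$$[S\cup\{z_1,\dots,z_j\}]\downarrow[\Omega],$$
and $(z_1,\dots,z_j)\in\mathcal A$ for infinitely many $j$. Hence $d(\varphi[S],\varphi[\Omega])<3\eta$. The same holds for $S'$, and so $d(\varphi(f),\varphi(g))<8\eta$.

(ii) We may assume that $g\ge0$. For indicator functions this is automatic. Otherwise let $a$ be a $\sigma$-continuous affine minorant of $g$, and replace $f,g,\varphi$ by $f-a$, $g-a$, $\varphi(\,\cdot+a)$. This preserves the order and the jump.

Take a singleton $S\subset\operatorname{epi}f$ and an interval $I\ni0$ with $S\subset\Omega$. Then $f\le[S]$ and $[\Omega]\le g$. Let
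$$\mathcal A=\{T:\varphi[S\cup T]>\varphi[S]-\eta\}.$$
In (1.1) we have $\varphi(f_k)>\varphi[S]-\eta$ for large $k$, and $[S\cup T_k\cup T_{k+1}]\ge f_k$. Thus Lemma 1.2 applies again. As in (i), we obtain
$$\varphi(g)\ge\varphi[\Omega]>\varphi[S]-2\eta\ge\varphi(f)-2\eta.$$

For sharpness, fix $p\in C$ and put
$$\varphi(f)=\begin{cases}0&\text{if } f\le0\text{ on }C,\\ 2&\text{if }\operatorname{dom}f=\{p\},\\ 1&\text{otherwise.}\end{cases}$$
This map preserves order and takes both values $0$ and $2$. If infinitely many terms of a monotone sequence have one of these values, so does the limit. Hence $J(\varphi)\le1$. $\square$

In the compact case there is no obstruction, by a standard argument (cf. [4]).

**Proposition 1.4.** *Let $C$ be a nonempty boundedly compact $\sigma$-closed convex subset of a Banach space. The functionals $f\mapsto\operatorname{dist}(z,\operatorname{epi}f)$, $z\in C\times\mathbb R$, have zero jump. They generate a Hausdorff monotone topology on $\mathcal F$, which is metrizable if $C$ is separable.*

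*Proof.* If $f_n\downarrow f$, the distances converge by density. If $f_n\uparrow f$, a closed ball that meets every $\operatorname{epi}f_n$ meets $\operatorname{epi}f$ by compactness, so the distances converge again. The functionals determine $\operatorname{epi}f$. Since they are $1$-Lipschitz in $z$, a dense set of points $z$ generates the same topology. $\square$

**Corollary 1.5.** *Assume (B). Suppose that a rule $s$ selects a point $s(A)\in A$ from every nonempty $\sigma$-closed convex $A\subset C$. Then $J(s)\ge\frac18\operatorname{diam}C$. For the closed convex subsets of the unit ball of a separable nonreflexive Banach space, $J(s)\ge\frac14$.*

*Proof.* Since $s(\{x\})=x$, the range of $s$ is $C$. $\square$

REMARK. The best constant in Theorem 1.3(i) lies between $1/8$ and $1/2$. We have not determined it.

**2. More on monotone topologies.** We next show that, under (B) or (F), a monotone topology separates no pair of functions. The device of building a monotone sequence inside a given open set goes back to work on order topologies [6, 7]. We use it for two open sets at once.

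**Lemma 2.1.** *Assume (B) or (F), and let $U,V$ be open in a monotone topology on $\mathcal F$. Let $S,S',T\subset\Omega$ be finite, with $S$ and $T$ nonempty. If $[S]\in U$ and $[S'\cup T]\in V$, then there is a nonempty finite $G\subset\Omega$ such that*
$$[S\cup G]\in U\quad\text{and}\quad[S'\cup G]\in V.$$

*Proof.* Regard $T$ as a tuple. We choose nonempty finite sets $G_n$, each a union of tuples within distance $1/n$ of $T$, such that
$$[S\cup G_k\cup\dots\cup G_n]\in U\quad\text{for all }k\le n. \tag{2.1}$$
At stage $n$, apply Lemma 1.1 to the $1/n$-neighborhood of $T$ and pick $T_j\in O_j$. Use (1.1) for the finitely many sets $S$ and $S\cup G_k\cup\dots\cup G_{n-1}$, $k<n$. It shows that $G_n=T_a\cup\dots\cup T_b$ works when first $a$ and then $b$ is large enough.

The closure $Q_k$ of $\bigcup_{n\ge k}G_n$ is compact and contains $T$. For any closed convex neighborhood $W$ of $0$, we have $Q_k\subset T+W$ eventually. Therefore
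$$[S'\cup Q_k]\uparrow[S'\cup T],\qquad [S'\cup G_k\cup\dots\cup G_n]\downarrow[S'\cup Q_k],$$
and all these functions belong to $\mathcal F$. So $[S'\cup G]\in V$ for some $G=G_k\cup\dots\cup G_n$. Now (2.1) gives $[S\cup G]\in U$. $\square$

**Theorem 2.2.** *Assume (B) or (F). In any monotone topology on $\mathcal F$, any two nonempty open sets meet.*

*Proof.* Let $U,V$ be open and nonempty. By (0.1) there are finite sets $A,B$ with $[A]\in U$ and $[B]\in V$. Choose $I$ so that $A\cup B\subset\Omega$. Lemma 2.1, with $S=A$, $S'=\emptyset$ and $T=B$, gives $G$ such that
$$[A\cup G]\in U,\qquad[G]\in V.$$
Apply the lemma again with $U$ and $V$ interchanged, $S=S'=G$ and $T=A$. We obtain $G'$ with $[G\cup G']\in U\cap V$. $\square$

**Corollary 2.3.**

(i) *Let $N$ be a norming subspace for a separable Banach space $X$. The proper convex $\sigma(X,N)$-lsc functions carry a Hausdorff monotone topology if and only if $X=N^*$.*

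(ii) *The nonempty closed convex subsets of a nonempty bounded closed convex set $C$ in a Banach space carry such a topology if and only if $C$ is weakly compact.*

(iii) *The proper lsc convex functions on a separable Fréchet space carry such a topology if and only if the space is a reflexive Banach space.*

*Proof.* Combine Theorem 2.2 and Proposition 1.4. In (ii), if $C$ is not weakly compact, the Eberlein–Šmulian theorem gives a separable closed convex subset that is not weakly compact, and we restrict the topology to its subsets. $\square$

REMARKS. Part (iii) excludes $\mathbb R^{\mathbb N}$, $C^\infty[0,1]$ and the Schwartz space, although these spaces are reflexive.

Separability cannot be dropped from (i). Let $X$ consist of the bounded countably supported functions on an uncountable set $\Gamma$, and let $N=\ell^1(\Gamma)$. Then $X\ne N^*$, but balls are sequentially $\sigma$-compact. This is all that the proof of Proposition 1.4 uses.

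**3. Applications.** Let $X$ and $Y$ be Banach spaces and let $N\subset X^*$ be norming. On $X\times Y$ we use the norming subspace $N\times Y^*$, and we write $\mathcal P$ for the resulting class $\mathcal E(X\times Y)$. For $N=X^*$ this is the class of perturbation functions used in [3].

The Lagrangian of $F\in\mathcal P$ is
$$K(x,y^*)=\inf_y\{F(x,y)-\langle y,y^*\rangle\}.$$
We have $\sup_{y^*}K(x,y^*)=F(x,0)$ and $\inf_xK(x,y^*)=-F^*(0,y^*)$. Thus $F(x,0)\ge-F^*(0,y^*)$ always holds, and $(x,y^*)$ is a saddle point exactly when
$$F(x,0)=-F^*(0,y^*). \tag{3.1}$$

We say that a topology *preserves saddle points* if, whenever a net $F_\nu$ converges to $F$, every $\sigma\times w^*$ limit of a bounded net of saddle points for $F_\nu$ is a saddle point for $F$.

*Saddle point approximation*

We begin with the positive statement. Its proof adapts the classical reasoning for Mosco convergence (cf. [2, 4]).

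**Proposition 3.1.** *If $X=N^*$, then for every $Y$ there is a monotone topology on $\mathcal P$ that preserves saddle points, with convergence of the saddle values. It is Hausdorff if $Y$ is reflexive.*

*Proof.* Take as a subbase the sets
$$\{F:\operatorname{epi}F\cap V\ne\emptyset\},\qquad\{F:\operatorname{epi}F\cap Q=\emptyset\},$$
where $V$ is norm open and $Q$ is $\sigma$-compact. This topology is monotone, by density for decreasing sequences and by compactness for increasing ones. If $Y$ is reflexive, closed balls are $\sigma$-compact. A small ball around a point of one epigraph that is not in another then separates the two functions.

Let $F_\nu\to F$. Let $(x_\nu,y_\nu^*)$ be saddle points of norm at most $r$, with values $v_\nu$, that converge to $(x,y^*)$.

If $t<F(x,0)$, then $F(\cdot,0)>t$ on a $\sigma$-closed neighborhood $O$ of $x$. The compact set $\{u\in O:\|u\|\le r\}\times\{0\}\times\{t\}$ misses $\operatorname{epi}F$, and so it eventually misses $\operatorname{epi}F_\nu$. Hence $\liminf v_\nu\ge F(x,0)$.

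If $(u,y,t)\in\operatorname{epi}F$ and $\varepsilon>0$, then eventually $\operatorname{epi}F_\nu$ has a point within $\varepsilon$ of $(u,y,t)$. By (3.1),
$$v_\nu\le t-\langle y,y_\nu^*\rangle+\varepsilon(1+r).$$
Hence $\limsup v_\nu\le-F^*(0,y^*)\le F(x,0)$. So (3.1) holds in the limit and the values converge. $\square$

The converse holds already for real-valued Lipschitz functions, so no constraint qualification can restore the conclusion. On this smaller class pointwise convergence is a Hausdorff monotone topology. The obstruction is therefore different from that of Section 2.

**Theorem 3.2.** *Let $X$ be separable with $X\ne N^*$. Give the real-valued Lipschitz members of $\mathcal P$ any monotone topology. Let $F$ be such a function, and suppose that $F^*(0,y^*)<\infty$. For every $x_0\in X$ and $\varepsilon>0$, each neighborhood of $F$ contains a function with a saddle point $(x,y^*)$ such that $\|x-x_0\|\le\varepsilon$.*

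*Proof.* Take $u\in N^*\setminus X$ of norm one, and put $\delta=\operatorname{dist}(u,X)>0$. Let $X_n$ be increasing finite-dimensional subspaces with dense union in $X$. The restriction of $u$ to the annihilator of $X_n$ in $N$ has norm $\operatorname{dist}(u,X_n)\ge\delta$. So there are $\psi_n\in N$ with
$$\psi_n|_{X_n}=0,\qquad u(\psi_n)=1,\qquad\|\psi_n\|\le2/\delta.$$
Then $\psi_n\to0$ pointwise on $X$. Consequently $\sup_{n\ge k}\psi_n$ is nonnegative, Lipschitz and $\sigma$-lsc, and it decreases pointwise to $0$.

Put $c=-F^*(0,y^*)$, so that $F(x,y)\ge c+\langle y,y^*\rangle$. Choose $M>0$ such that $F(x,0)-c\le M\varepsilon/2$ whenever $\|x-x_0\|\le\varepsilon$. Define
$$F_k(x,y)=F(x,y)+M\sup_{n\ge k}\psi_n(x-x_0),$$
$$F_{k,l}(x,y)=\max\Big\{c+\langle y,y^*\rangle,\ F(x,y)+M\max_{k\le n\le l}\psi_n(x-x_0)\Big\}.$$
These are Lipschitz members of $\mathcal P$, with $F_k\downarrow F$, and $F_{k,l}\uparrow F_k$ as $l\to\infty$. Each neighborhood of $F$ therefore contains some $F_{k,l}$.

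By the bipolar theorem, the unit ball of $X$ is weak\* dense in that of $N^*$. So there is $v\in X$ with $\|v\|\le1$ and $\psi_n(v)\ge1/2$ for $k\le n\le l$. At $x=x_0-\varepsilon v$ we get
$$F_{k,l}(x,0)=c\le-F_{k,l}^*(0,y^*).$$
Thus (3.1) holds for $F_{k,l}$ at $(x,y^*)$. $\square$

**Corollary 3.3.** *Let $X$ be separable and let $Y$ be any Banach space.*

(i) *The class $\mathcal P$ carries a monotone topology that preserves saddle points if and only if $X=N^*$.*

(ii) *It carries a Hausdorff topology with these properties if and only if $X=N^*$ and $Y$ is reflexive.*

*Proof.* Sufficiency is Proposition 3.1. If $X\neq N^*$, apply Theorem 3.2 to $F(x,y)=\|x\|$, $y^*=0$ and $x_0\ne0$. The pair $(x_0,0)$ is a norm limit of saddle points along a net converging to $F$, but it is not a saddle point for $F$.

If $Y$ is not reflexive, it has a separable nonreflexive closed subspace $Y_0$. Theorem 2.2 with $C=\{0\}\times Y_0$ shows that no monotone topology on $\mathcal P$ is Hausdorff. $\square$

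REMARK. The necessity in (i) concerns nets, and it gives a sequence when the topology is first countable. It does not exclude purely sequential statements for other topologies.

*Convex programming*

Here is the promised counterexample to [3, Proposition 2.2]. On $\ell^1$, minimize $\|x\|$ subject to $g_n(x)\le0$, where
$$g_n(x)=1-\sum_kx_k+\tfrac12\sum_{k\le n}|x_k|.$$
These constraints increase to $g(x)=1-\sum_kx_k+\frac12\|x\|$, and $g(3e_1)<0$. Put $F_n(x,y)=\|x\|$ if $g_n(x)\le y$ and $F_n(x,y)=+\infty$ otherwise. Define $F$ from $g$ in the same way. Then $F_n\uparrow F$.

Since $\|x\|+g_n(x)\ge1$, the pair $(e_{n+1},-1)$ is a saddle point for $F_n$ with value $1$. Since $\|x\|+2g(x)\ge2$, the pair $(2e_1,-2)$ is a saddle point for $F$ with value $2$.

The bounded convex set $\{\|x\|\le1\}\times\{0\}\times\{1\}$ meets every $\operatorname{epi}F_n$. It has positive distance from $\operatorname{epi}F$, which lies in $\{(x,y,t):t+2y\ge2\}$. So $F_n$ does not slice converge to $F$.

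*Optimal control and Chebyshev approximation*

The remaining examples in [3] use $(X,Y)=(L^\infty[0,1],C[0,1])$ and $(X,Y)=(\mathbb R^m,L^\infty[0,1])$. Take $N$ to be the usual predual of $X$. Proposition 3.1 then supplies a monotone topology on $\mathcal P$ that preserves saddle points. No monotone topology on either class is Hausdorff, because the last paragraph of the proof of Corollary 3.3 does not use the separability of $X$.

If the decision space is $c_0$, $L^1[0,1]$ or $C[0,1]$, even the non-Hausdorff alternative is unavailable. These spaces are separable and are not dual spaces, so Corollary 3.3(i) excludes every norming subspace.
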